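\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\top}
\newcommand{\lam}{\lambda}
\newcommand{\cP}{\mathcal{P}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\begin{document}
\title{Counting the saddles of diagonal linear networks\\ in optimal transport}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A two-layer diagonal linear network approximately solves a linear program when the cost is encoded in a small initialization. We determine which algorithm the network carries out on optimal transport problems, and how many steps that algorithm takes. For every constant stepsize below an explicit threshold, gradient descent converges, as the initialization vanishes, to a primal-dual method of Hungarian type. Each phase of this method is a saddle of the loss. For uniform marginals on $m$ and $n$ points, the largest number of saddles visited, over all costs, is exactly $(mn+m+n-\gcd(m,n))/2$. For the assignment problem this is $n(n+1)/2$. The same number bounds the plateaus of gradient descent at a fixed initialization. In contrast, marginals arbitrarily close to uniform can force $2^{\lfloor (n+1)/4\rfloor}$ saddles on an $n\times n$ problem. The upper bound comes from a convex lattice polygon that loses a vertex at every saddle.
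\end{abstract}

\section{Introduction}

A network trained from a small initialization often learns in stages. The loss rests near a saddle for a long time, drops quickly, and rests again. If training is regarded as an algorithm, these stages are its iterations, much as pivots are the iterations of the simplex method. For diagonal linear networks the passage from one saddle to the next is well understood under gradient flow \cite{berthier,pesme}. The number of saddles is harder to control, because a coordinate can be switched on and off many times. The general bound in \cite{pesme} is exponential in the dimension.

Wang, Ghosal and Mazumder \cite{wgm} proposed these networks as solvers for linear programs. To minimize $c^\T x$ subject to $Ax=b$ and $x\ge0$, they write $x=u\circ u$ and run gradient descent (GD) on $\frac12\|A(u\circ u)-b\|_2^2$ from $u^0=\exp(-c/(2\lam))$. They prove linear convergence for small constant stepsizes. They also show that the limit solves an entropy-regularized program whose cost contains a discretization error, which they bound in norm. Optimal transport is one of their two main applications. Their work leads to the following question.
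\begin{itemize}
\item Which algorithm does GD carry out on a transport problem, and how many steps can that algorithm take?
\end{itemize}
We study this question for the problem
\begin{equation}\label{ot}
\min_{x\in\R^{m\times n}}\ \sum_{i,j}c_{ij}x_{ij}\quad{\rm s.t.}\quad x1_n=p,\quad x^\T1_m=q,\quad x\ge0,
\end{equation}
where $c>0$ and $p,q$ are positive probability vectors. Let $\mu$ be the largest entry of $p$ and $q$. All results about GD concern constant stepsizes
\begin{equation}\label{step}
0\le\eta\le 1/(20\mu),
\end{equation}
where $\eta=0$ stands for gradient flow.

\subsection*{Our contributions}

$\bullet$ As $\lam\to0$ with $\eta$ fixed, GD converges to an explicit finite primal-dual method (Theorem~\ref{thm:limit}). This holds for all costs and marginals, including degenerate ones. It gives a formula for the limiting discretization error.

\noindent$\bullet$ Our main result is the exact worst case of this method for uniform marginals (Theorem~\ref{thm:count}). For every stepsize in \eqref{step}, the maximum number of saddles over all costs is
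\begin{equation}\label{K}
K(m,n):=\frac{mn+m+n-\gcd(m,n)}2 .
\end{equation}
Gradient flow attains this number for almost every small perturbation of the squared distance between two separated point clouds on a line (Proposition~\ref{prop:line}).

\noindent$\bullet$ For uniform marginals, the bound does not need the limit $\lam\to0$. From any initialization with residual at most $\mu$, GD has at most $K(m,n)$ plateaus of positive loss, apart from a number of iterations that is polynomial in $m$, $n$, $1/\eta$ and the inverse tolerance (Theorem~\ref{thm:stairs}). A qualitative version holds for the Sinkhorn algorithm (Proposition~\ref{prop:sinkhorn}).

\noindent$\bullet$ No polynomial bound holds for general marginals. An $n\times n$ problem whose marginals are arbitrarily close to uniform can have $2^{\lfloor(n+1)/4\rfloor}$ saddles (Theorem~\ref{thm:exp}).

\medskip
We count the origin as a saddle, and we identify saddles that have the same residual $b-Ax$. The counts are not iteration counts: on a fixed problem, GD spends a number of iterations of order $1/(\lam\eta)$ at each saddle.

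\begin{example}\label{ex}
Let $m=n=2$, with uniform marginals and $c=\left(\begin{smallmatrix}2&5\\1&3\end{smallmatrix}\right)$. As $\lam\to0$, gradient flow activates the cells $(2,1)$, $(1,1)$ and $(2,2)$ in this order. The loss rests at $1/2$, $1/4$ and $1/6$ before it falls to zero, so $K(2,2)=3$ is attained. The cell $(2,1)$ enters first, but it carries no mass in the final plan.
\end{example}

\subsection*{Related Works}

The closest work is that of Pesme and Flammarion \cite{pesme}. They derive the saddle-to-saddle limit of gradient flow for data in general position and bound the number of saddles by counting supports. Berthier \cite{berthier} treats a class of data for which coordinates only enter, and \cite{zhao} is a recent study of the same limit. For positive stepsizes, \cite{even,sanyal} describe the final point through an effective initialization that depends on the trajectory. Theorem~\ref{thm:limit} is a constant-stepsize counterpart of the limit in \cite{pesme}, and we use it as a tool.

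At $\eta=0$ the limiting method is known. It is the least-squares primal-dual algorithm of Barnes et al.\ \cite{barnes}, and it is closely related to the inverse scale space method \cite{burger}. It has been applied to network flows \cite{gopal} and compared with the Hungarian method \cite{kuhn} in \cite{santiago}. We know of no earlier determination of its worst case on assignment or transport problems. Exponential examples are known for the related gravitational method on general polyhedra \cite{morin}, for the lasso path \cite{mairal}, and for classical minimum-cost flow algorithms \cite{zadeh}. Our lower bound shares their recursive pattern of running a smaller instance twice.

The static ingredient of our upper bound is classical. Least-squares residuals of network flows are least in the majorization order, and they are described by a concave envelope of cut values \cite{veinott,fujishige}. Hayashi, Hirai and Sakabe \cite{hayashi} use such a polygon to describe the Sinkhorn limit of a matrix that cannot be scaled. We follow this polygon along the whole training trajectory and count the vertices it loses.

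\section{Reparametrized gradient descent}

Let $V$ be the disjoint union of the rows and the columns, and let $N=m+n$. We regard the cell $e=(i,j)$ as an arc from row $i$ to column $j$, and we regard $x$ and $c$ as vectors indexed by arcs. Let $A$ be the incidence matrix, so that $(Ax)_v$ is the outflow at $v$ minus the inflow. With $b=(p,-q)$, the equality constraints in \eqref{ot} read $Ax=b$. Negating the column equations in this way does not change the loss $f(u)=\frac12\|A(u\circ u)-b\|_2^2$. We write
\[
r=b-Ax,\qquad g=A^\T r,\qquad\text{so that}\quad g_{vw}=r_v-r_w\ \text{ for each arc }(v,w).
\]

\begin{algorithm}[h!]
\caption{Gradient descent on the diagonal network \cite{wgm}}\label{alg:gd}
\begin{itemize}
\item Choose $u^0>0$.
\item For $k\ge0$, set $x^k=u^k\circ u^k$ and $u^{k+1}=u^k-\eta\nabla f(u^k)=u^k\circ(1+2\eta g^k)$.
\end{itemize}
\end{algorithm}

On a transport problem, a GD step averages the entries of the residual.

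\begin{lemma}[Averaging]\label{lem:avg}
Suppose $\eta>0$ satisfies \eqref{step} and $\|r^0\|_\infty\le\mu$. Then for every $k$ there is a doubly stochastic matrix $P_k$ with $r^{k+1}=P_kr^k$. In particular $\|r^k\|_\infty\le\mu$. Moreover,
\begin{equation}\label{descent}
\|r^k\|_2^2-\|r^{k+1}\|_2^2\ge3\eta D_k,\qquad D_k:=\sum_ex_e^k(g_e^k)^2 .
\end{equation}
\end{lemma}

\subsection{A combinatorial viewpoint}

For a set $T$ of arcs, let $x(T)$ minimize $\|b-Ax\|_2$ over the vectors $x\ge0$ supported on $T$. The residual $r(T)=b-Ax(T)$ is unique. A vector $x\ge0$ supported on $T$ is a minimizer if and only if
\begin{equation}\label{kkt}
g_e\le0\ \text{ for }e\in T,\qquad g_e=0\ \text{ whenever }x_e>0 .
\end{equation}
Put $\phi_\eta(z)=\log(1+2\eta z)/(2\eta)$ and $\phi_0(z)=z$, applied entrywise.

\begin{algorithm}[h!]
\caption{The limiting primal-dual method}\label{alg:pd}
\begin{itemize}
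\item Start from the slack vector $s_0=c$.
\item For $\ell\ge0$, let $T_\ell=\{e:(s_\ell)_e=0\}$ be the set of \emph{tight} arcs. Put $x_\ell=x(T_\ell)$, $r_\ell=r(T_\ell)$ and $g_\ell=A^\T r_\ell$.
\item If $r_\ell=0$, stop and set $L=\ell$. Otherwise perform \emph{phase} $\ell$:
\[
\tau_\ell=\min_{e:\,(g_\ell)_e>0}\frac{(s_\ell)_e}{\phi_\eta((g_\ell)_e)},\qquad s_{\ell+1}=s_\ell-\tau_\ell\,\phi_\eta(g_\ell).
\]
\end{itemize}
\end{algorithm}

By \eqref{kkt}, $r(T)$ is constant on each connected component of the support of $x(T)$. Its value there is the mean of $b$ over the component. Hence $\|r_\ell\|_\infty\le\mu$, and $\phi_\eta(g_\ell)$ is defined. Every feasible plan $x$ satisfies
\begin{equation}\label{pair}
x^\T g_\ell=b^\T r_\ell=\|r_\ell\|_2^2 .
\end{equation}
So in each phase some entry of $g_\ell$ is positive, and $0<\tau_\ell<\infty$. The set $T_{\ell+1}$ contains the support of $x_\ell$ and an arc with $(g_\ell)_e>0$. Therefore $\|r_{\ell+1}\|_2<\|r_\ell\|_2$, and the method stops.

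For $\ell<L$, the point $\sqrt{x_\ell}$ is stationary for $f$. It is a strict saddle, since $\partial^2f/\partial u_e^2=-2(g_\ell)_e$ there whenever $(g_\ell)_e>0$. The next theorem shows that $L$ is the number of saddles visited by GD. Put $t_\ell=\tau_0+\dots+\tau_{\ell-1}$. For $\eta>0$, let $x(t)$ and $r(t)$ be the iterate and the residual at step $\lfloor t/(4\lam\eta)\rfloor$. For $\eta=0$, take them at time $t/(4\lam)$ of the gradient flow.

\begin{theorem}[Vanishing initialization]\label{thm:limit}
Fix $p,q,c$ and a stepsize satisfying \eqref{step}. Let $u^0=\exp(-c/(2\lam))$ and let $\lam\to0$.
\begin{enumerate}
\item[(1)] If $\ell<L$ and $t_\ell<t<t_{\ell+1}$, then $r(t)\to r_\ell$.
\item[(2)] For each $\delta>0$, uniformly in $t\ge t_L+\delta$, the distance from $x(t)$ to the set of optimal plans for the cost
\[
\hat c=c+\sum_{\ell<L}\tau_\ell\big(g_\ell-\phi_\eta(g_\ell)\big)
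\]
tends to zero.
\item[(3)] Each of these plans satisfies $c^\T x\le{\rm OPT}/(1-4\eta\mu)$, where ${\rm OPT}$ is the value of \eqref{ot}.
\end{enumerate}
\end{theorem}

Algorithm~\ref{alg:pd} has the form of the Hungarian method. It fits the marginals as well as possible on the tight cells, and then moves the slacks until another cell is tight. The fit is measured in the Euclidean norm, whereas the Hungarian method maximizes the transported mass. The stepsize enters only through $\phi_\eta$.

\subsection{Connections to mirror descent}\label{sec:md}

Entropic mirror descent uses the update $x^{k+1}=x^k\circ\exp(4\eta g^k)$. Under \eqref{step}, Lemma~\ref{lem:avg} and Theorem~\ref{thm:limit} hold for it with $\phi_0$ in place of $\phi_\eta$. The two small changes are noted in the proofs. Thus mirror descent has the same limit as gradient flow, while GD keeps the correction $\hat c-c$.

\section{The number of saddles}

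\subsection{An exact count}

For $S\subseteq V$ write $b(S)=\sum_{v\in S}b_v$, and define
\[
\cP(b)=\big\{(|S|,b(S)):S\subseteq V,\ b(S)>0\big\}\subset\R^2 .
\]

\begin{theorem}[Number of saddles]\label{thm:count}
Let $\eta$ satisfy \eqref{step}.
\begin{enumerate}
\item[(1)] For all marginals and costs, $L\le|\cP(b)|$. In particular, if the entries of $p$ and $q$ are multiples of $1/B$ for an integer $B$, then $L\le(N-1)B$.
\item[(2)] If $p$ and $q$ are uniform, then $\max_{c>0}L=K(m,n)$.
\end{enumerate}
\end{theorem}

The number $K(m,n)$ counts the lattice points strictly below the diagonal of an $m\times n$ rectangle. The partial sums of the sorted residual trace a concave polygon whose corners correspond to these points. The polygon only moves down, and each phase leaves a corner behind.

The vector $r(T)$ is the projection of $b$ onto the cone $\{r:r_v\le r_w\text{ for }(v,w)\in T\}$. This is an isotonic regression, which can be solved in strongly polynomial time \cite{hochbaum}. For uniform marginals, the whole limiting trajectory and the cost $\hat c$ can therefore be computed with polynomially many arithmetic operations, comparisons and logarithms.

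The worst case is attained by ordinary instances. Call a cost \emph{ordered} if $c_{ij}$ is strictly decreasing in $i$, strictly increasing in $j$, and
\begin{equation}\label{monge}
c_{ij}+c_{i'j'}<c_{ij'}+c_{i'j}\qquad\text{for }i<i',\ j<j' .
\end{equation}
The ordered costs form an open set. It contains $c_{ij}=(\beta_j-\alpha_i)^2$ whenever $\alpha_1<\dots<\alpha_m<\beta_1<\dots<\beta_n$.

\begin{proposition}\label{prop:line}
For uniform marginals and $\eta=0$, almost every ordered cost has $L=K(m,n)$.
\end{proposition}

\subsection{A fixed initialization}

Theorem~\ref{thm:limit} fixes the cost before sending $\lam$ to zero. The next result takes no limit, and its constants do not depend on the initialization.

\begin{theorem}[Plateaus]\label{thm:stairs}
Let $p,q$ be uniform, let $\eta>0$ satisfy \eqref{step}, and suppose $\|r^0\|_\infty\le\mu$. Let $0<\delta\le N^{-4}$. After at most $3N^3\mu^2/(\eta\delta^3)$ iterations are discarded, the remaining ones split into at most $K(m,n)+1$ consecutive groups with the following property. Within each group, the decreasing rearrangement of $r^k$ stays within $\delta$ of one fixed vector in the $\ell_\infty$ norm. At most $K(m,n)$ of these vectors are nonzero.
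\end{theorem}

The assumption on $r^0$ holds whenever all row and column sums of $x^0$ are at most $\mu$. The proof uses only Lemma~\ref{lem:avg}, so it also covers mirror descent.

\subsection{General marginals}

\begin{theorem}[Exponentially many saddles]\label{thm:exp}
Let $m=n\ge3$, $0<\epsilon\le1$ and $0\le\eta\le n/40$. There is an instance of \eqref{ot} with $q$ uniform and $|np_i-1|\le\epsilon$ for all $i$, such that
\[
L\ge2^{\lfloor(n+1)/4\rfloor}.
\]
For $\eta=0$ and $\epsilon=1$, the marginals can be taken to be multiples of $1/B$ with $B=2^{O(n\log n)}$.
\end{theorem}

These instances satisfy \eqref{step}, since $\mu\le2/n$. The last assertion shows that the factor $B$ in Theorem~\ref{thm:count} cannot be replaced by a polynomial in $N$ and $\log B$. When $\epsilon$ is small, all saddles of the construction except the origin have small loss.

\subsection{Connections to the Sinkhorn algorithm}

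It is observed in \cite{wgm} that a GD step resembles a row and column rescaling. The two algorithms also share the lattice structure behind Theorem~\ref{thm:stairs}. Take uniform marginals, and let $X^1,X^2,\dots$ arise from a positive matrix by alternately normalizing rows and columns. Let $\sigma$ be the marginal of $X^k$ that was not just normalized. Define a sum of segments in the unit square by
\[
Z_k=\sum_j\big[0,(\sigma_j,1/n)\big]\ \text{ after a row step},\qquad
Z_k=\sum_i\big[0,(1/m,\sigma_i)\big]\ \text{ after a column step}.
\]
The polygon $Z_k$ records the sorted entries of $\sigma$. It is the diagonal exactly when $X^k$ is feasible.

\begin{proposition}\label{prop:sinkhorn}
For each $\delta>0$ there is a finite $M(m,n,\delta)$ such that the following holds for every positive starting matrix. There is a nested family of at most $K(m,n)+1$ polygons with vertices in $\frac1m\mathbb Z\times\frac1n\mathbb Z$ such that, for all but $M(m,n,\delta)$ values of $k$, the polygon $Z_k$ is within Hausdorff distance $\delta$ of a member of the family.
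\end{proposition}

\appendix

\section{Notations and technical results}

Under \eqref{step}, the function $\phi_\eta$ is increasing and $2$-Lipschitz on $[-2\mu,2\mu]$, it vanishes at $0$, and
\begin{equation}\label{phi}
z-2\eta z^2\le\phi_\eta(z)\le z\qquad\text{for }|z|\le2\mu .
\end{equation}
If $x\ge0$ has row and column sums at most $\rho$, then
\begin{equation}\label{lap}
\sum_ex_e(A^\T d)_e^2\le2\rho\|d\|_2^2\qquad\text{for all }d\in\R^V .
\end{equation}

We also run Algorithm~\ref{alg:pd} on other directed graphs, with costs $c\ge0$ and supplies $b$ that sum to zero. If such a problem is infeasible, the run ends in a phase with $g_\ell\le0$ on all arcs, and we let that phase last forever. During a phase, the slack moves linearly from $s_\ell$ with velocity $-\phi_\eta(g_\ell)$.

For $r\in\R^V$ and an integer $\nu$, let $\Lambda_r(\nu)$ be the sum of the $\nu$ largest entries of $r$. Interpolate linearly on $[0,N]$. The function $\Lambda_r$ is concave and determines $r$ up to order. It is nonnegative when the entries of $r$ sum to zero. If $P$ is doubly stochastic, then $\Lambda_{Pr}\le\Lambda_r$, because $Pr$ is an average of permutations of $r$.

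A \emph{block average} is a vector obtained by partitioning $V$ and replacing $b$ by its mean on each part. Every $r(T)$ is a block average, and so is $0$.

\begin{lemma}\label{lem:chain}
Let $r_0,\dots,r_L$ be block averages such that $\Lambda_{r_0}\ge\dots\ge\Lambda_{r_L}$ and consecutive functions are distinct. Then $L\le|\cP(b)|$.
\end{lemma}

\begin{proof}
Fix $\ell<L$. Some vertex of the graph of $\Lambda_{r_\ell}$ lies strictly above $\Lambda_{r_{\ell+1}}$. Otherwise the concavity of $\Lambda_{r_{\ell+1}}$ would give $\Lambda_{r_\ell}\le\Lambda_{r_{\ell+1}}$. This vertex has positive height. It equals $(|S|,r_\ell(S))$ for an upper level set $S$ of $r_\ell$. Since $S$ is a union of blocks, $r_\ell(S)=b(S)$, so the vertex belongs to $\cP(b)$. It lies strictly above all later graphs. Hence different values of $\ell$ give different points.
\end{proof}

Call $S\subseteq V$ \emph{$T$-closed} if no arc of $T$ leaves $S$. The next lemma is the classical fact from \cite{veinott,fujishige}, in the form we need.

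\begin{lemma}\label{lem:cut}
Let $r=r(T)$. If no arc in the support of $x(T)$ leaves $S$, then $r(S)\ge b(S)$. Every upper level set $S$ of $r$ is $T$-closed and satisfies $r(S)=b(S)$. Consequently, for every $\theta\in\R$,
\begin{equation}\label{cut}
\sum_v(r_v-\theta)_+=\max\{b(S)-\theta|S|:S\text{ is $T$-closed}\}.
\end{equation}
Here $r(S)=\sum_{v\in S}r_v$ for a set $S$ of nodes.
\end{lemma}

\begin{proof}
The difference $r(S)-b(S)$ is the flow of $x(T)$ into $S$ minus its flow out of $S$. This gives the first claim. By \eqref{kkt}, $r$ does not decrease along arcs of $T$, and it is constant along arcs that carry flow. This gives the second claim. The first claim yields ``$\ge$'' in \eqref{cut}, and $S=\{v:r_v>\theta\}$ yields equality.
\end{proof}

\section{Proof of Lemma~\ref{lem:avg}}

Suppose $\|r^k\|_\infty\le\mu$. Then $|g_e^k|\le2\mu$, and the row and column sums of $x^k$ are at most $2\mu$. Squaring the update gives
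\[
x^{k+1}=x^k+\omega\circ g^k,\qquad\omega_e=4\eta x_e^k(1+\eta g_e^k).
\]
Since $|\eta g^k_e|\le1/10$, we have
\begin{equation}\label{omega}
3\eta x_e^k\le\omega_e\le5\eta x_e^k .
\end{equation}
Thus $r^{k+1}=(I-H)r^k$, where $H=A\,{\rm diag}(\omega)A^\T$ is a graph Laplacian with weighted degrees at most $10\eta\mu\le1/2$. So $I-H$ is doubly stochastic and $0\preceq H\preceq I$. It follows that $\|r^{k+1}\|_\infty\le\mu$ and
\[
\|r^k\|_2^2-\|r^{k+1}\|_2^2\ge(r^k)^\T Hr^k\ge3\eta D_k .
\]
Induction on $k$ completes the proof. For mirror descent, $\omega_e=4\eta x_e^k(e^z-1)/z$ with $z=4\eta g_e^k\in[-0.4,0.4]$, so \eqref{omega} still holds. \qed

\section{Proof of Theorem~\ref{thm:limit}}

Write $\phi=\phi_\eta$ and $g(t)=A^\T r(t)$. For small $\lam$ we have $\|r^0\|_\infty\le\mu$. By Lemma~\ref{lem:avg}, $\|r(t)\|_\infty\le\mu$, the entries of $x(t)$ are at most $2\mu$, and $\|r(t)\|_2$ is nonincreasing. For the flow, the same facts follow from $\dot r=-4A\,{\rm diag}(x)A^\T r$ and the maximum principle.

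Define $s(t)=c-\int_0^t\phi(g)$. The update rule gives $s(t)=-\lam\log x(t)+O(\lam)$, with no error at multiples of $4\lam\eta$ or for the flow. Hence, uniformly in $t$,
\begin{equation}\label{slack}
s(t)\ge-O(\lam),\qquad x(t)^\T s(t)=O(\lam),\qquad x_e(t)=o(1)\ \text{ whenever }s_e(t)\ge\sqrt\lam .
\end{equation}
A GD step changes the total mass by $4\eta(x^k)^\T g^k+O(\eta^2D_k)$, and so does a step of mirror descent. The mass is bounded, and $\eta\sum_kD_k$ is bounded by \eqref{descent}. Therefore
\begin{equation}\label{mass}
\int_t^{t'}x^\T g=O(\lam)\qquad\text{uniformly in }t,t'.
\end{equation}
For the flow, this integral is exactly $\lam$ times the change of mass.

\paragraph{The basic estimate.}
We show by induction that $s(t_\ell)\to s_\ell$. This is clear for $\ell=0$. Assume it for some $\ell\le L$, and put $d=r-r_\ell=A(x_\ell-x)$. Since $x_\ell^\T g_\ell=0$, we have $d^\T r_\ell=-x^\T g_\ell$. Therefore
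\begin{equation}\label{ident}
x_\ell^\T g=x^\T g+\|d\|_2^2-x^\T g_\ell,\qquad
\|d\|_2^2=\|r\|_2^2-\|r_\ell\|_2^2+2x^\T g_\ell .
\end{equation}
On the support of $x_\ell$ we have $g=A^\T d$. The row and column sums of $x_\ell$ are at most $2\mu$. So \eqref{phi} and \eqref{lap} give
\[
x_\ell^\T\phi(g)\ge(1-8\eta\mu)\|d\|_2^2+x^\T g-x^\T g_\ell .
\]
The integral of the left side over $[t_\ell,t]$ is $x_\ell^\T(s(t_\ell)-s(t))$. This is at most $o(1)$, by $x_\ell^\T s_\ell=0$ and \eqref{slack}. Using \eqref{mass}, we obtain, uniformly in $t\ge t_\ell$,
\begin{equation}\label{key}
\frac35\int_{t_\ell}^t\|r-r_\ell\|_2^2\le o(1)+\int_{t_\ell}^tx^\T g_\ell .
\end{equation}

\paragraph{Proof of (1).}
Let $\ell<L$ and $E=\{e:(g_\ell)_e>0\}$. Let $t^*$ be the first time in $[t_\ell,t_{\ell+1}]$ at which $s_e\le\sqrt\lam$ for some $e\in E$. If there is no such time, let $t^*=t_{\ell+1}$. Before $t^*$ we have $x^\T g_\ell\le o(1)$ by \eqref{slack}. So \eqref{key} gives $\int_{t_\ell}^{t^*}\|r-r_\ell\|_2^2\to0$. As $\phi$ is Lipschitz,
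\[
s(t)=s_\ell-(t-t_\ell)\phi(g_\ell)+o(1)\qquad\text{uniformly on }[t_\ell,t^*].
\]
For $e\in E$, the main term is at least $(t_{\ell+1}-t)\phi((g_\ell)_e)$. This forces $t^*\to t_{\ell+1}$. The functions $s$ are uniformly Lipschitz, so $s(t_{\ell+1})\to s_{\ell+1}$. This completes the induction.

Now fix $t\in(t_\ell,t_{\ell+1})$. Convergence in $L^2$ and monotonicity give $\|r(t)\|_2\to\|r_\ell\|_2$. For small $\lam$ we have $t<t^*$, so the second identity in \eqref{ident} gives $r(t)\to r_\ell$.

\paragraph{Proof of (2).}
For $\ell=L$, the estimate \eqref{key} reads $\int_{t_L}^\infty\|r\|_2^2\to0$. By monotonicity, $r(t)\to0$ uniformly for $t\ge t_L+\delta$. Put $y(t)=\int_{t_L}^tr$. Monotonicity also gives
\[
|r(t)^\T y(t)|\le\int_{t_L}^t\|r\|_2^2=o(1),
\]
an estimate of a kind used in \cite{wgm}. By \eqref{phi}, $s(t)=s_L-A^\T y(t)+o(1)$ uniformly for $t\ge t_L$. Since $Ax_L=b$ and $x_L^\T s_L=0$,
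\[
(x(t)-x_L)^\T s(t)=x(t)^\T s_L+r(t)^\T y(t)+o(1).
\]
The left side is at most $O(\lam)$ by \eqref{slack}. Hence $x(t)^\T s_L\to0$ uniformly. By compactness, $x(t)$ approaches the set of feasible plans with $s_L^\T x=0$.

Finally, $s_L=\hat c-A^\T\sum_{\ell<L}\tau_\ell r_\ell$, so the costs $s_L$ and $\hat c$ have the same optimal plans. Since $s_L\ge0$ and $s_L^\T x_L=0$, these are exactly the feasible plans with $s_L^\T x=0$.

\paragraph{Proof of (3).}
Let $x$ be such a plan. From $\hat c\ge c$ and \eqref{pair} we get $c^\T x\le\hat c^\T x=\sum_\ell\tau_\ell\|r_\ell\|_2^2$. Let $x^*$ be optimal for $c$. From $s_L\ge0$, \eqref{pair}, \eqref{phi} and \eqref{lap} we get
\[
c^\T x^*\ge\sum_\ell\tau_\ell\,(x^*)^\T\phi(g_\ell)\ge(1-4\eta\mu)\sum_\ell\tau_\ell\|r_\ell\|_2^2 .
\]
The two inequalities give (3). \qed

\section{Proof of Theorem~\ref{thm:count}}

\paragraph{The upper bound.}
Let $\ell<L$, and let $S$ be an upper level set of $r_{\ell+1}$. By Lemma~\ref{lem:cut}, $S$ is $T_{\ell+1}$-closed. The support of $x_\ell$ lies in $T_{\ell+1}$, so the same lemma gives
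\[
\Lambda_{r_{\ell+1}}(|S|)=b(S)\le r_\ell(S)\le\Lambda_{r_\ell}(|S|).
\]
Thus $\Lambda_{r_{\ell+1}}\le\Lambda_{r_\ell}$ at every vertex of $\Lambda_{r_{\ell+1}}$, and hence everywhere by concavity. The two functions differ because $\|r_{\ell+1}\|_2<\|r_\ell\|_2$. Lemma~\ref{lem:chain} gives $L\le|\cP(b)|$. A point of $\cP(b)$ has $1\le|S|\le N-1$ and $0<b(S)\le1$, which gives the bound $(N-1)B$.

For uniform marginals, a set with $i$ rows and $j$ columns gives the point $(i+j,\,i/m-j/n)$. This map is injective. So $\cP(b)$ is in bijection with
\[
\Delta=\{(i,j)\in\mathbb Z^2:0\le i\le m,\ 0\le j\le n,\ i/m>j/n\}.
\]
The rectangle has $(m+1)(n+1)$ lattice points, of which $\gcd(m,n)+1$ are on the diagonal. By central symmetry, $|\Delta|=K:=K(m,n)$.

\paragraph{Nested supports with distinct residuals.}
Let $\kappa(i,j)=i/m-j/n-\theta(i+j)$. Choose $\theta\in(0,1/m)$ irrational, and so small that $\kappa>0$ on $\Delta$. Then $\kappa$ is injective on lattice points, increasing in $i$, decreasing in $j$, and nonpositive on the rest of the rectangle. List $\Delta$ as $\pi_1,\dots,\pi_K$ in decreasing order of $\kappa$. To $\pi_a=(i,j)$ attach the cell $e_a=(i,j+1)$, which exists because $i\ge1$ and $j<n$. Put $E_a=\{e_1,\dots,e_a\}$.

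Fix $0\le a<K$. Let $d_i$ be the number of points among $\pi_1,\dots,\pi_a$ with first coordinate $i$. By the monotonicity of $\kappa$, the points $\pi_1,\dots,\pi_a$ are exactly those with $j<d_i$, and $d_i$ is nondecreasing in $i$. In $E_a$, row $i$ is joined to the columns $1,\dots,d_i$.

An $E_a$-closed set with $i\ge1$ rows contains a row of index at least $i$, so it has at least $d_i$ columns. Conversely, the first $i$ rows and the first $j$ columns form a closed set whenever $j\ge d_i$. Hence closed sets realize exactly the pairs $(i,j)$ other than $\pi_1,\dots,\pi_a$. By \eqref{cut},
\[
\sum_v\big(r(E_a)_v-\theta\big)_+=\kappa(\pi_{a+1})>0 .
\]
So the $K$ residuals $r(E_0),\dots,r(E_{K-1})$ are distinct and nonzero.

\paragraph{Choosing the cost.}
Suppose positive costs have been chosen on $E_a$, where $a<K$. Run Algorithm~\ref{alg:pd} with only these arcs. Its last phase has $g\le0$ on $E_a$. By \eqref{kkt}, that phase has residual $r(E_a)$. Let $\bar t_a$ be a time inside that phase.

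Slacks move at speed at most $4\mu$. So the run is unchanged up to time $\bar t_a$ if the other cells are restored with any costs above $4\mu\bar t_a$. Impose this lower bound on all costs not yet chosen, then choose the cost of $e_{a+1}$, and continue. At the end, give the cells outside $E_K$ any costs that respect all these bounds. The final run has a phase with residual $r(E_a)$ for every $a<K$. Hence $L\ge K$. \qed

\section{Proof of Proposition~\ref{prop:line}}

At $\eta=0$ the slack at time $t$ is $s_{ij}=c_{ij}-y_i+y_j$, where $y$ is the time integral of the residual. Here $y_i$ refers to row $i$ and $y_j$ to column $j$. The slack satisfies \eqref{monge} and is nonnegative. This gives the first of two facts.
\begin{itemize}
\item[(a)] Two cells $(i,j')$ and $(i',j)$ with $i<i'$ and $j<j'$ are never tight together.
\item[(b)] Once a row or column has a tight cell, it carries flow in every later phase.
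\end{itemize}
To see (b), suppose $(i,j)$ is tight at the start of a phase. The residual is a block average, so \eqref{kkt} gives $-1/n<r_i\le r_j<1/m$. Thus $r_i\ne b_i$ and $r_j\ne b_j$, so both nodes carry flow. Cells that carry flow remain tight, and the argument repeats.

Fix $(i,j)\in\Delta$, and let $U$ be the set of cells in rows $\le i$ and columns $>j$. Since $i/m>j/n$, every feasible plan has mass in $U$. So there is a first time $t>0$ at which some $(i',j')\in U$ is tight. We claim that $(i',j')=(i,j+1)$.

Suppose $i'<i$. If row $i$ had no tight cell before $t$, then $y_i=t/m\ge y_{i'}$. This would give $s_{ij'}<s_{i'j'}=0$, which is impossible. By (b), row $i$ therefore carries flow in the phase that ends at $t$. It does so on a cell outside $U$, hence in a column $\le j$. That cell is still tight at time $t$, contradicting (a).

Suppose $j'>j+1$. If column $j+1$ had no tight cell before $t$, then $y_{j+1}=-t/n\le y_{j'}$. This would give $s_{i',j+1}<0$. So column $j+1$ carries flow in the phase that ends at $t$, in a row $>i$. Again (a) is contradicted. This proves the claim.

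Hence $K$ different cells become tight during the run. It remains to show that, for almost every $c$, no two cells $e,e'$ first become tight at the end of the same phase $\ell$. Fix the sequence of tight sets, which determines all the vectors $g_a$. Each duration $\tau_a$ with $a\le\ell$ is a linear function of the earlier durations and of the cost of one cell that enters at the end of phase $a$. Choose $e$ as this cell for $a=\ell$. Then $c_{e'}=\sum_{a\le\ell}\tau_a(g_a)_{e'}$ is a linear function of the other costs. So ties occur only on finitely many hyperplanes. Elsewhere $L\ge K$, and Theorem~\ref{thm:count} gives equality. \qed

\section{Proof of Theorem~\ref{thm:exp}}

We first construct a directed graph on which Algorithm~\ref{alg:pd} is slow at $\eta=0$. We then pass to positive stepsizes and to transport problems.

\subsection{A doubling construction}

A \emph{grounded system} consists of a set $W$ of nodes, a further node $o$ called the ground, arcs with costs $c\ge0$, and integer supplies $b_v$ for $v\in W$. The nodes have positions $y$ subject to
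\[
y_v-y_w\le c_{vw}\ \text{ for each arc }(v,w),\qquad y_o=0 .
\]
We require these constraints to imply $y\ge0$. The system starts at $y=0$. Its velocity $r$ is the projection of $b$ onto the cone given by $r_o=0$ and $r_v\le r_w$ for tight arcs $(v,w)$. Equivalently, $r$ lies in this cone, and there is a flow $x\ge0$, carried by tight arcs whose ends have equal velocity, such that
\begin{equation}\label{balance}
r_v=b_v+\text{inflow}(v)-\text{outflow}(v)\qquad\text{for }v\in W.
\end{equation}

This motion is a run of Algorithm~\ref{alg:pd} at $\eta=0$ on a \emph{mirrored graph} with $2|W|+1$ nodes. Add a node $\bar v$ with supply $-b_v$ for each $v\in W$. Put $\bar o=o$ and $b_o=0$. For each arc $(v,w)$, add the arc $(\bar w,\bar v)$ with the same cost. Extend velocities and flows by $r_{\bar v}=-r_v$ and $x_{\bar w\bar v}=x_{vw}$. The net flows of the two halves cancel at $o$. So $r=b-Ax$ holds at every node, \eqref{kkt} holds, and the slacks stay symmetric.

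Put $\beta=\sum_{v\in W}|b_v|$. On each component of the support of the flow, the velocity is $0$ if the component contains $o$, and is the mean of $b$ otherwise. So all speeds are at most $\beta$. Likewise, the net flow $J=\sum_{v\in W}(b_v-r_v)$ into the ground satisfies $|J|\le\beta$.

Say that a system \emph{has $M$ phases} if, on some interval $[0,\bar t)$, its velocity is never zero and takes at least $M$ successive values.

\begin{lemma}\label{lem:double}
If a grounded system has $M$ phases, then a grounded system with two more nodes has $2M+1$ phases.
\end{lemma}

\begin{proof}
Rename the old ground $z$ and let it move. Add a node $h$ and a new ground $o$. Put
\[
F=(|W|+3)(\beta+1),\qquad b_z=-F,\qquad b_h=2F .
\]
Add four arcs with the costs
\[
c_{oz}=c_{oh}=0,\qquad c_{hz}=2F\bar t,\qquad c_{ho}=2F\bar t(1+\beta).
\]
The constraints imply $y_h\ge0$ and $y_v\ge y_z\ge0$ for $v\in W$, so this is a grounded system. Its motion has three stages.

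\emph{Stage 1: the old system runs.} For $t<\bar t$, the node $h$ moves at speed $2F$, the node $z$ rests, and $W$ moves as in the old system. To verify \eqref{balance}, use the old flows together with $x_{oz}=F-J\ge0$. At time $\bar t$ the arc $(h,z)$ becomes tight, and $y_v-y_z\le\beta\bar t$ for all $v\in W$.

\emph{Stage 2: the old system is reset.} Consider any phase in which $(h,z)$ is tight and $(h,o)$ is not. No flow enters $o$. Let $Q$ be the component of $z$ in the support of the flow.

Suppose $x_{hz}=0$. Then $h$ has no outflow, so $r_z\ge r_h\ge2F$. Hence $o\notin Q$, and so $h\notin Q$. But then $r_z$ is the mean of $b$ over $Q\subseteq W\cup\{z\}$, which is at most $\beta$. This contradiction shows that $x_{hz}>0$. In particular, $(h,z)$ stays tight. Summing \eqref{balance} over $Q\setminus\{o\}$ gives
\[
r_h=r_z\ge\frac{F-\beta}{|W|+2}\ge\beta+1 .
\]
Since $r_h>0$, the node $h$ has no inflow, and so $r_h\le2F$. The arc $(h,o)$ therefore becomes tight after a finite time, which is at least $\beta\bar t$.

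During this stage, let $v\in W$ satisfy $y_v>y_z$. Let $Q_v$ consist of $v$ and all nodes from which $v$ can be reached along arcs that carry flow. A tight path from $z$ to $v$ would give $y_z-y_v\ge0$, because costs are nonnegative. So $z\notin Q_v$. Every path from $h$ or $o$ to $W$ passes through $z$, and hence $Q_v\subseteq W$. All nodes of $Q_v$ have velocity $r_v$, and no flow enters $Q_v$. Summing \eqref{balance} gives $r_v\le\beta$. Thus $y_v-y_z$ decreases at rate at least $1$ whenever it is positive. At the end of the stage, $y_v=y_z$ for every $v\in W$.

\emph{Stage 3: the old system runs again.} Now $(h,z)$ and $(h,o)$ are tight. The nodes $h$ and $z$ rest, and $W$ repeats its old motion relative to $z$. To verify \eqref{balance}, use the old flows together with $x_{hz}=F-J\ge0$ and $x_{ho}=F+J\ge0$.

Stage 1 and the first $\bar t$ time units of Stage 3 contain at least $M$ phases each. Stage 2 contains at least one more, since $z$ moves only in that stage.
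\end{proof}

Start from one node $v$ with $b_v=1$ and one arc $(o,v)$ of cost $0$. This system has one phase. Apply Lemma~\ref{lem:double} $a=\lfloor(n-3)/4\rfloor$ times. The result has $2a+1$ nodes besides the ground, and $2^{a+1}-1$ phases. Its mirrored graph has $4a+3\le n$ nodes.

Add nodes of supply zero until there are $n$. Add all missing arcs between distinct nodes, with costs so large that they are not tight during the phases just counted. This gives a feasible instance $(b^\circ,c^\circ)$ on the complete directed graph with at least $2^{a+1}-1$ phases at $\eta=0$. Each doubling replaces $\beta$ by $\beta+3F$, so $b^\circ$ is an integer vector with $\|b^\circ\|_1=2^{O(n\log n)}$.

\subsection{Small positive stepsizes}

\begin{lemma}\label{lem:semi}
On a fixed feasible instance, Algorithm~\ref{alg:pd} has at least as many phases for all sufficiently small $\eta>0$ as it has for $\eta=0$.
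\end{lemma}

\begin{proof}
Otherwise, take stepsizes tending to zero whose runs have fewer phases. After passing to a subsequence, they share one sequence of tight sets. By induction over the phases, their slacks and durations are bounded, so we may assume that these converge. The limit is a piecewise linear path of nonnegative slacks that starts at $c$.

Consider a phase $\ell$ with positive limiting duration, and let $T$ be the zero set of its limiting initial slack. The vector $x_\ell$ is supported on $T$. Also $g_\ell\le0$ on $T$, since the slack stays nonnegative. So $r_\ell=r(T)$ by \eqref{kkt}. The limiting path thus moves in the direction that the method with $\eta=0$ prescribes at that slack.

Restarting the method in the middle of a phase does not change its direction, and continuing past the end of a phase makes a slack negative. By induction, the limiting path follows the run with $\eta=0$, and each of its pieces lies within one phase of that run. The final zero set supports a feasible flow, so the path covers the whole run. It therefore has at least as many pieces as that run has phases, a contradiction.
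\end{proof}

\subsection{Completing the proof of Theorem~\ref{thm:exp}}

Index both the rows and the columns by the nodes of $(b^\circ,c^\circ)$, and put $c^\circ_{vv}=0$. For $0<\xi\le\epsilon/(2\|b^\circ\|_1)$, define
\[
p_v=\frac{1+\xi b_v^\circ}n,\qquad q_v=\frac1n,\qquad c_{vw}=\phi_\eta(p_v+q_w)+c^\circ_{vw}.
\]
The first phase on this transport problem has duration $1$ and ends with slack $c^\circ$.

Suppose the tight set consists of the diagonal and a set $T$ of other cells. Let $x^\circ$, $r^\circ$ and $g^\circ$ be the least-squares flow, residual and arc differences for $b^\circ$ on $T$. After cancelling cycles, the inflow of $x^\circ$ at each node is at most $\frac12\|b^\circ-r^\circ\|_1\le\|b^\circ\|_1$. Put $\gamma=\xi/(2n)$ and
\[
x_{vw}=2\gamma x^\circ_{vw}\quad(v\ne w),\qquad
x_{vv}=\frac1n+\gamma r_v^\circ-2\gamma\sum_{w\ne v}x^\circ_{wv}.
\]
Our bound on $\xi$ gives $x_{vv}>0$. A direct computation shows that row $v$ and column $v$ both have residual $\gamma r_v^\circ$. Thus $g_{vv}=0$ and $g_{vw}=\gamma g^\circ_{vw}$. So $x$ satisfies \eqref{kkt}, and the diagonal stays tight.

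Since $\phi_\eta(\gamma z)=\gamma\phi_{\gamma\eta}(z)$, the rest of the run is the run on $(b^\circ,c^\circ)$ with stepsize $\gamma\eta$, with time rescaled. For small $\xi$, Lemma~\ref{lem:semi} gives
\[
L\ge1+(2^{a+1}-1)=2^{\lfloor(n+1)/4\rfloor}.
\]
If $\eta=0$, the lemma is not needed. For $\epsilon=1$ we may then take $\xi=1/(2\|b^\circ\|_1)$ and $B=2n\|b^\circ\|_1$. \qed

\section{Proof of Proposition~\ref{prop:sinkhorn}}

Consider the compact set of pairs $(Y,Y')$ of nonnegative matrices in which $Y$ has row sums $1/m$ and $Y'$ has column sums $1/n$. Put $z_{ij}=(Y_{ij},Y'_{ij})$ and
\[
Z=\sum_{i,j}[0,z_{ij}],\qquad Z^{\rm row}=\sum_i\Big[0,\sum_jz_{ij}\Big],\qquad Z^{\rm col}=\sum_j\Big[0,\sum_iz_{ij}\Big].
\]
The last two polygons lie in $Z$. So the continuous function
\[
\Psi=2\,{\rm area}(Z)-{\rm area}(Z^{\rm row})-{\rm area}(Z^{\rm col})
\]
is nonnegative.

The area of a sum of segments is the sum of the absolute determinants of all pairs of generators. Hence $\Psi=0$ forces the vectors $z_{ij}$ to be parallel within each row and within each column. In that case, the vectors with a given direction fill whole rows and whole columns, apart from zeros. Their sum therefore lies in $\frac1m\mathbb Z\times\frac1n\mathbb Z$. So $Z$ has its vertices in this lattice. It also lies in the unit square, contains the diagonal, and is symmetric about the center. Call a convex polygon \emph{admissible} if it has these four properties. By compactness, there is $\zeta=\zeta(m,n,\delta)>0$ such that $\Psi\le\zeta$ puts $Z$ within $\delta$ of an admissible polygon.

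Apply this to $X^k$ and $X^{k+1}$, with $Y$ the one that has just had its rows normalized. The two matrices differ by a row scaling or by a column scaling. So $Z=Z_k$, and $\{Z^{\rm row},Z^{\rm col}\}=\{Z_k,Z_{k+1}\}$. It follows that $Z_{k+1}\subseteq Z_k$ and $\Psi={\rm area}(Z_k)-{\rm area}(Z_{k+1})$. Thus $\Psi>\zeta$ for at most $1/\zeta$ values of $k$.

There are finitely many admissible polygons. We may therefore assume $\delta$ so small that containment between two of them up to distance $2\delta$ implies containment. The polygons attached to the remaining values of $k$ are then nested. Each strict inclusion loses a vertex off the diagonal, and by symmetry it loses one below the diagonal. There are $K(m,n)$ such lattice points, so the family has at most $K(m,n)+1$ members. \qed

\begin{thebibliography}{99}\small
\bibitem{barnes} E. Barnes, V. Chen, B. Gopalakrishnan and E. L. Johnson. A least-squares primal-dual algorithm for solving linear programming problems. \emph{Operations Research Letters}, 30, 2002.
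\bibitem{berthier} R. Berthier. Incremental learning in diagonal linear networks. \emph{Journal of Machine Learning Research}, 24, 2023.
\bibitem{burger} M. Burger, M. M\"oller, M. Benning and S. Osher. An adaptive inverse scale space method for compressed sensing. \emph{Mathematics of Computation}, 82, 2013.
\bibitem{even} M. Even, S. Pesme, S. Gunasekar and N. Flammarion. (S)GD over diagonal linear networks: implicit regularisation, large stepsizes and edge of stability. arXiv:2302.08982, 2023.
\bibitem{fujishige} S. Fujishige. Lexicographically optimal base of a polymatroid with respect to a weight vector. \emph{Mathematics of Operations Research}, 5, 1980.
\bibitem{gopal} B. Gopalakrishnan, S. Kong, E. Barnes, E. L. Johnson and J. S. Sokol. A least-squares minimum-cost network flow algorithm. \emph{Annals of Operations Research}, 186, 2011.
\bibitem{hayashi} K. Hayashi, H. Hirai and K. Sakabe. Finding Hall blockers by matrix scaling. \emph{Mathematics of Operations Research}, 49, 2024.
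\bibitem{hochbaum} D. S. Hochbaum and M. Queyranne. Minimizing a convex cost closure set. \emph{SIAM Journal on Discrete Mathematics}, 16, 2003.
\bibitem{kuhn} H. W. Kuhn. The Hungarian method for the assignment problem. \emph{Naval Research Logistics Quarterly}, 2, 1955.
\bibitem{mairal} J. Mairal and B. Yu. Complexity analysis of the lasso regularization path. In \emph{ICML}, 2012.
\bibitem{morin} T. L. Morin, N. Prabhu and Z. Zhang. Complexity of the gravitational method for linear programming. \emph{Journal of Optimization Theory and Applications}, 108, 2001.
\bibitem{pesme} S. Pesme and N. Flammarion. Saddle-to-saddle dynamics in diagonal linear networks. arXiv:2304.00488, 2023.
\bibitem{santiago} C. P. Santiago. \emph{On the nonnegative least squares}. PhD thesis, Georgia Institute of Technology, 2009.
\bibitem{sanyal} A. Sanyal, T. Jacobs and R. Burkholz. Mind the drift: diagonal linear networks under large learning rates. arXiv:2610.06120, 2026.
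\bibitem{veinott} A. F. Veinott, Jr. Least $d$-majorized network flows with inventory and statistical applications. \emph{Management Science}, 17, 1971.
\bibitem{wgm} H. Wang, P. Ghosal and R. Mazumder. Linear programming using diagonal linear networks. arXiv:2310.02535, 2023.
\bibitem{zadeh} N. Zadeh. A bad network problem for the simplex method and other minimum cost flow algorithms. \emph{Mathematical Programming}, 5, 1973.
\bibitem{zhao} J. Zhao, J. Wang, J. Yang, Z. Bai and Y. Zhang. Gradient flow dynamics and implicit bias of diagonal linear networks under infinitesimal initialization. arXiv:2607.12332, 2026.
\end{thebibliography}
\end{document}
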